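\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[itemize]{leftmargin=*}
\setlist[enumerate]{leftmargin=*}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\Ks}{\boldsymbol{K}^\ast}
\newcommand{\hK}{\widehat{\boldsymbol{K}}}
\newcommand{\oK}{\overline{\boldsymbol{K}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\DeclareMathOperator{\tr}{Trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

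\begin{document}
\title{Learning Low-Dimensional Metrics in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A metric of rank $d$ on $p$ features can be learned from $O(dp)$ triplet comparisons if computation is free. This paper asks how many comparisons an efficient algorithm needs. Let $\gamma$ be the size of a typical squared distance in units of the noise. The guarantee for nuclear norm regularization is of order $\gamma^2p$. For sub-Gaussian features, fixed rank and fixed accuracy, and ignoring logarithms: 1) we give a polynomial-time algorithm that uses $\min\{\gamma^{2/3}p,\,p^2\}$ comparisons; 2) we prove matching lower bounds for statistical query algorithms and low-degree tests, for the whole range of $\gamma$ and already at rank three; 3) assuming a planted vector conjecture, we show that when $\gamma$ is a large polynomial every efficient learner needs $p^{2-o(1)}$ comparisons, even if it chooses them adaptively; 4) we show that the subspace carrying the metric can be located efficiently, with error inversely proportional to the number of comparisons.
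\end{abstract}

\section{Efficient Low-Dimensional Metric Learning}

Suppose that items are described by features in $\R^p$ and that a person is asked which of two items is closer to a third. The answers are noisy comparisons of the squared distances
\[
d_{\Ks}(x,z)=(x-z)^T\Ks(x-z),
\]
where $\Ks$ is an unknown positive semidefinite (psd) matrix of rank $d\ll p$. A general metric has about $p^2$ parameters. The appeal of a low-dimensional one is that about $dp$ comparisons should be enough.

Jain, Mason and Nowak \cite{JMN} obtained this count for isotropic features by replacing the rank with the nuclear norm. Their bound also depends on the scale of the metric. If a typical squared distance is $\gamma$ times the noise level, it asks for about $\gamma^2p$ comparisons, which equals $dp$ under their scaling $\gamma=\sqrt d$. The factor $\gamma^2$ is troubling for three reasons:
\begin{itemize}
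\item Large $\gamma$ means reliable judgments, so the guarantee deteriorates as the data improve.
\item It has no statistical cause. Exhaustive search over rank $d$ metrics succeeds with $O(dp)$ comparisons for every $\gamma$.
\item Once $\gamma$ exceeds $\sqrt p$, the guarantee is no better than the one for metrics of full rank.
\end{itemize}
Either the relaxation is wasteful, or the benefit of low rank is out of reach of efficient algorithms. We find that both effects occur, and we locate the boundary between them. The contributions are as follows.
\begin{enumerate}
\item We give a polynomial-time algorithm that reduces $\gamma^2p$ to $\gamma^{2/3}p$ for every isotropic sub-Gaussian feature distribution. No density, margin or eigenvalue condition is imposed.
\item We prove that $\min\{\gamma^{2/3}p,p^2\}$ cannot be improved, beyond logarithms, in two standard restricted models of computation. Under an average-case hardness conjecture, the $p^2$ barrier holds for all polynomial-time algorithms. Thus a three-dimensional metric can be as costly to learn efficiently as a $p$-dimensional one.
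\item We bound the error in identifying the subspace on which the metric lives. The bound holds even when the metric itself cannot be estimated from a reasonable number of comparisons.
\end{enumerate}

\subsection{Comparison with Previous Work}

Generalization bounds for Mahalanobis metrics appear in \cite{VB,JMN}, with an extension to kernels in \cite{TCMNV}; see \cite{BHS} for background. These bounds grow either with the number of entries of the matrix or with the square of a norm bound. The VC bounds for contrastive learning in \cite{AAEFY} depend only on the dimensions, but they apply to empirical risk minimizers that are not known to be computable efficiently. To our knowledge, $\min\{\gamma^2p,p^2\}$ was the best polynomial-time guarantee in our setting. Known hardness results concern fitting a given data set, either an inconsistent list of triplets \cite{ACL} or a partial matrix under a rank constraint \cite{CH}. They do not limit the sample complexity of a learner that may return any predictor.

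The closest lower bounds are the quadratic gaps for improper sparse regression in \cite{BDT,KKMR}. Like ours, they hide the signal in a feature direction along which a statistic barely fluctuates. Triplets add a difficulty. The three items are independent, so most comparisons expose the hidden direction, and this leakage is what lowers the exponent of $\gamma$ from $2$ to $2/3$. We use the hidden direction method of \cite{DKS}, the statistical query argument of \cite{FGRVX}, and the low-degree framework described in \cite{KWB}. The planted vector problem is studied in \cite{MW,DDW}.

Our algorithm concentrates on near ties, as in localization for halfspaces \cite{ABL}. That technique normally relies on log-concavity to control the mass near the decision boundary. Here a constant fraction of all triplets may be near ties that reveal almost nothing. We discount them with a normalized version of the exponential potential from boosting \cite{FISS}. We also borrow random projection as a tool for margin bounds \cite{AV}, slicing as a way to find relevant directions \cite{Li}, outlier removal \cite{DV}, and barycentric spanners \cite{AK}.

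\section{The Efficient Metric Learning Problem}

Items are drawn from an unknown distribution $\mu$ on $\R^p$ with mean zero and identity covariance. We assume that $\mu$ is $\kappa$-sub-Gaussian, meaning that $\E e^{\langle v,x\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v$. The true metric $\Ks$ is psd, has rank at most $d$, and satisfies $\tr(\Ks)\le\gamma$, where $\gamma\ge1$. The mean squared distance is then at most $2\gamma$.

A triplet $t=(a,x,z)$ consists of three independent items, and $a$ is called its anchor. Put
\[
\Delta_t(\bK):=d_{\bK}(a,x)-d_{\bK}(a,z).
\]
The label $y_t\in\{\pm1\}$ equals $1$ with probability $f(\Delta_t(\Ks))$, where $f(v)=1/(1+e^{-v})$ is the logistic link. The learner knows $d,\gamma,\kappa$ and observes a set $\cS$ of independent labeled triplets.

{\bf Objective 1:} In polynomial time, find a rule that predicts new labels almost as well as $\Ks$ does.

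{\bf Objective 2:} In polynomial time, find a small subspace of $\R^p$ that nearly contains the range of $\Ks$.

\subsection{Definitions and Notation}

The risk $R$ of a predictor is the probability that it gets $y_t$ wrong. A matrix $\bK$ predicts the sign of $\Delta_t(\bK)$. No predictor has smaller risk than $\Ks$, and the difference is the \emph{excess risk}. Rank $d$ metrics have VC dimension $O(dp)$ \cite{GJ}, so without computational limits $O(dp/\varepsilon^2)$ triplets give excess risk $\varepsilon$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $H$, let $\bP_H$ be the orthogonal projection onto $H$ and let $\bQ_H=\bI-\bP_H$. Our constraint sets are
\[
\cK(H,r):=\{\bK\succeq0:\ \tr(\bK)\le\gamma,\ \ \tr(\bQ_H\bK\bQ_H)\le r\}.
\]
The letters $c,C$ denote positive absolute constants. For a target accuracy $\varepsilon\in(0,1)$ and a large absolute constant $C_0$, we collect lower order factors in
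\[
\Lambda:=\lceil C_0\,\kappa^4d\,\log(2\kappa\gamma p/\varepsilon)\rceil .
\]

A \emph{statistical query algorithm with sample size $m$} sees the data only through the oracle VSTAT$(m)$ of \cite{FGRVX}. It submits a $[0,1]$-valued function of a labeled triplet. If the function has mean $q$, the oracle may return any value within $\max\{1/m,\sqrt{q(1-q)/m}\}$ of $q$.

\subsection{Sample Complexity of Efficient Learning}

Our first result is the upper bound.

\begin{theorem}\label{thm:upper}
There is an algorithm that uses
\[
|\cS|\le(\Lambda/\varepsilon)^{C}\,\min\{\gamma^{2/3}p,\ p^2\}
\]
triplets, runs in time polynomial in this bound, and returns a psd matrix $\hK$ such that $R(\hK)-R(\Ks)\le\varepsilon$ with probability at least $0.9$.
\end{theorem}

The output need not have rank $d$. The exponent $C$ in our proof is large, so the theorem is meant for $d=p^{o(1)}$. It settles the dependence on $p$ and $\gamma$, but not the dependence on $d$ and $\varepsilon$.

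{\bf The Nuclear Norm Bound.} Dividing our features by $\sqrt p$ gives the normalization of \cite{JMN}, with nuclear norm radius $\lambda=\gamma p$. Their Theorem 2.1 then bounds the excess logistic risk by about $\sqrt{\gamma^2p/|\cS|}$, which improves on the full-rank count for $\gamma\ll p^{1/2}$. Theorem \ref{thm:upper} improves on it for $\gamma\ll p^{3/2}$.

The exponent $2/3$ balances two costs. Squared distances lie in a range of length about $\gamma$. Among $Lp$ random triplets, at least about $p$ are therefore ties at resolution $\gamma/L$. We will see that these reveal every component of $\Ks$ larger than $\gamma/L$. What remains has trace about $\gamma/L$, and a nuclear norm constraint handles it with $(\gamma/L)^2p$ triplets. The two costs agree when $L=\gamma^{2/3}$. The next theorem shows that one distribution can force both of them.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge8$, let $1/c\le D\le cp$, and let
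\[
1\le m\le c\,\min\left\{\frac{\gamma^{2/3}p}{D\log\gamma},\ \frac{p^2}{D^2}\right\}.
\]
There is a family of instances with $d=3$ and $\kappa=O(1)$, indexed by unit vectors $u\in\R^{p-2}$, whose laws $P_u$ on labeled triplets have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Consider a statistical query algorithm with sample size $m$ that makes at most $ce^{cD}/(\gamma m)-1$ queries and returns an arbitrary predictor. For some $u$ and some valid oracle, its excess risk exceeds $1/100$ with probability at least $1/2$.
\item There is a law $P_0$ such that any learner with excess risk $1/100$ can tell $P_u$ from $P_0$ using $O(1)$ further triplets. However, if $u$ is uniformly random, every polynomial $F$ of degree at most $D$ in the features and labels of $m$ triplets satisfies
\[
\bigl|\E_u\E_{P_u}F-\E_{P_0}F\bigr|\le\tfrac1{10}\sqrt{\mathrm{Var}_{P_0}F}.
\]
\end{enumerate}
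\end{theorem}

Taking $D=\log^2(\gamma p)$ rules out polynomially many queries and matches Theorem \ref{thm:upper} up to logarithms. \emph{In these models a polynomial dependence on $\gamma$ is unavoidable, although the statistical sample complexity does not depend on $\gamma$ at all.}

In the hard instances, half of the items sit at the origin. The others lie near two parallel circles, and their distances from the origin are almost equal. Comparisons anchored at the origin turn on the small differences between those distances. Comparisons anchored elsewhere are almost always decided by position around the circles, so they rarely help.

\subsection{Sample Complexity Bounds for Subspace Identification}

When $\gamma$ is large we cannot hope to estimate $\Ks$ itself. If the metric maps the items to two distant points, for example, then $\Ks$ and $\Ks/2$ give the same answers except with probability $e^{-\Omega(\gamma)}$. This is reflected in the recovery bound of \cite{JMN}, which grows exponentially with $\gamma$ under the logistic link. The subspace carrying the metric behaves much better.

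\begin{theorem}\label{thm:subspace}
Let $\varphi\ge\max\{\Lambda^{57},\gamma/p\}$. There is a polynomial-time algorithm that uses at most $\Lambda^Cp\gamma/\varphi$ triplets and, with probability at least $0.95$, returns a subspace $H$ with
\[
\dim H\le\Lambda^2\qquad\text{and}\qquad\|\bQ_H\Ks\|_F\le\varphi .
\]
\end{theorem}

The relative error $\varphi/\gamma$ is thus of order $p/|\cS|$, up to powers of $\Lambda$. The algorithm halves the error in rounds, and each round has two steps. The first learns to sort items into bins according to their distance from any given anchor. The second fixes two anchors $a,a'$ and partitions the items by their pair of bins. Since
\begin{equation}\label{eq:two}
d_{\Ks}(a',x)-d_{\Ks}(a,x)=2\langle\Ks(a-a'),x\rangle+(\text{a term not depending on }x),
\end{equation}
items in a common cell barely differ along $\Ks(a-a')$. We can find such directions by an eigenvalue computation, and the following lemma shows that there are few of them.

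\begin{lemma}\label{lem:cells}
Partition $\R^p$ into $M$ cells. Draw $x$ from $\mu$, and draw $x'$ from $\mu$ conditioned on the cell of $x$. Then $\E\langle v,x-x'\rangle^2\ge\|v\|^2$ for all $v$ in a subspace of codimension at most $4\kappa^2\log M$.
\end{lemma}
\begin{proof}
Let cell $i$ have mass $\mu_i$ and mean $b_i$, and put $\bB=\sum_i\mu_ib_ib_i^T$. The covariance of $x-x'$ is $2(\bI-\bB)$. By Jensen's inequality, $\mu_ie^{\langle v,b_i\rangle}\le e^{\kappa^2\|v\|^2/2}$. Taking $v=b_i/\kappa^2$ gives $\|b_i\|^2\le2\kappa^2\log(1/\mu_i)$. Hence $\tr(\bB)\le2\kappa^2\log M$, and at most $4\kappa^2\log M$ eigenvalues of $\bB$ exceed $1/2$.
\end{proof}

\subsection{Applications to a Fixed Set of Items}

In \cite{JMN} the learner knows $n$ items in advance, and triplets are sampled uniformly from them. Suppose that the items are drawn from $\mu$ and that $n\ge100|\cS|$. With high probability, at least half of the sampled triplets are then pairwise disjoint, and Theorems \ref{thm:upper} and \ref{thm:subspace} apply to those triplets.

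In this setting we can also prove a lower bound against all efficient algorithms. It rests on the following hypothesis.

\begin{conjecture}[Planted vector]\label{conj:pv}
Fix $\alpha>0$ and let $\sigma=p^{-2}$. No randomized polynomial-time algorithm distinguishes, with advantage bounded away from zero, between $\lceil p^{2-\alpha}\rceil$ independent samples from $\mathcal N(0,\bI_p)$ and the same number from the equal mixture of
\[
\mathcal N\bigl(\pm\sqrt{1-\sigma^2}\,u,\ \bI_p-(1-\sigma^2)uu^T\bigr),
\]
where $u$ is a uniformly random unit vector.
\end{conjecture}

Spectral methods solve this problem with about $p^2$ samples, and low-degree lower bounds support that threshold \cite{MW,DDW}. Lattice methods need far fewer samples, but they are known to work only for exponentially small $\sigma$ \cite{ZSWB,DK}. The inverse polynomial value of $\sigma$ is part of our hypothesis.

\begin{theorem}\label{thm:reduction}
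Assume Conjecture \ref{conj:pv} and fix $\alpha\in(0,1)$. Let $d=3$, $\gamma=p^8$ and $n=\lceil p^{2-\alpha/2}\rceil$, and let $\kappa$ be a sufficiently large constant. Consider a polynomial-time learner that receives $n$ items drawn from $\mu$, asks for the labels of at most $p^{2-\alpha}$ adaptively chosen triplets, and returns any efficiently computable predictor. No such learner achieves, on all instances and with probability $0.9$, excess risk at most $1/100$ on a uniformly random triplet of the $n$ items.
\end{theorem}

By Theorem \ref{thm:upper}, $p^2$ fresh triplets always suffice up to logarithms, so the exponent $2$ is the largest one could expect. The proofs of the four theorems are in the supplementary materials.

\begin{thebibliography}{99}\small
\bibitem{JMN} L.~Jain, B.~Mason, and R.~Nowak. Learning low-dimensional metrics. In \emph{NIPS}, 2017. arXiv:1709.06171.
\bibitem{VB} N.~Verma and K.~Branson. Sample complexity of learning Mahalanobis distance metrics. In \emph{NIPS}, 2015.
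\bibitem{TCMNV} G.~Tatli, Y.~Chen, B.~Mason, R.~Nowak, and R.~K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
\bibitem{BHS} A.~Bellet, A.~Habrard, and M.~Sebban. \emph{Metric Learning}. Morgan \& Claypool, 2015.
\bibitem{AAEFY} N.~Alon, D.~Avdiukhin, D.~Elboim, O.~Fischer, and G.~Yaroslavtsev. Optimal sample complexity of contrastive learning. In \emph{ICLR}, 2024.
\bibitem{ACL} D.~Arvanitakis, V.~Chatziafratis, and Y.~Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
\bibitem{CH} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.
\bibitem{BDT} R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In \emph{COLT}, 2024.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In \emph{COLT}, 2024.
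\bibitem{DKS} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64(2), 2017.
\bibitem{KWB} D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{MW} C.~Mao and A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem{DDW} D.~Davis, M.~D\'iaz, and K.~Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem{ABL} P.~Awasthi, M.-F. Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 63(6), 2017.
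\bibitem{FISS} Y.~Freund, R.~Iyer, R.~Schapire, and Y.~Singer. An efficient boosting algorithm for combining preferences. \emph{JMLR}, 4, 2003.
\bibitem{AV} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem{Li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{JASA}, 86, 1991.
\bibitem{DV} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 68, 2004.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{JCSS}, 74, 2008.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{ZSWB} I.~Zadik, M.~J. Song, A.~Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.
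\bibitem{DK} I.~Diakonikolas and D.~Kane. Non-Gaussian component analysis via lattice basis reduction. In \emph{COLT}, 2022.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\end{thebibliography}

\section{Supplementary Materials: Proof of Results}

\subsection{A Uniform Convergence Lemma}

Every step of our algorithms uses a fresh batch of triplets, and $\hE$ denotes the average over that batch. Unlabeled items are taken from fresh triplets. All batch sizes satisfy $N\le(\Lambda\gamma p/\varepsilon)^C$, with $C$ independent of $C_0$. By choosing $C_0$ large we can therefore make $\kappa^4(d+\log N+\log\Lambda)$ as small a fraction of $\Lambda$ as we like. We call an event \emph{negligible} if its probability is at most $\Lambda^{-100}$. Only $O(\Lambda^{28})$ such events are excluded in total. The convex programs below are bounded and have a small multiple of $\bI$ as an interior point, so we treat them as solved exactly.

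We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $\zeta_1,\dots,\zeta_N\in\R^q$ be i.i.d.\ and $2\kappa$-sub-Gaussian. With probability $1-2e^{-b}$, their empirical second moment matrix is within $C\kappa^2\bigl(\sqrt{(q+b)/N}+(q+b)/N\bigr)$ of its mean in operator norm \cite[Chapter 4]{Ver}. By a union bound over subsets, outside a negligible event,
\begin{equation}\label{eq:subsets}
\Bigl\|\sum_{i\in I}\zeta_i\zeta_i^T\Bigr\|\le\Lambda(q+|I|)\qquad\text{for every }I\subseteq\{1,\dots,N\}.
\end{equation}
For a fixed psd $\bA$, Jensen's inequality over its eigenvectors also gives
\begin{equation}\label{eq:tail}
\P\bigl(\zeta_1^T\bA\zeta_1>\Lambda\tr(\bA)\bigr)\le2e^{-c\Lambda/\kappa^2}.
\end{equation}
The difference of two items with law $\mu$ is $2\kappa$-sub-Gaussian, whether or not they are independent.
\item Fix $\theta\in(0,1]$ and a class of sets of VC dimension $V$. With probability $1-e^{-b}$, the true and empirical masses $P,\widehat P$ of every set satisfy $|P-\widehat P|\le\theta\min\{P,\widehat P\}+C(V\log N+b)/(\theta N)$ \cite[Section 5.1]{BBL}.
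\item Sets defined by a bounded number of inequalities, each a polynomial of bounded degree in $V$ real parameters, have VC dimension $O(V)$ \cite{GJ}.
\end{enumerate}

\begin{lemma}\label{lem:uc}
Fix $H$, numbers $0<\tau\le r$ and $\theta\in(0,1]$, and a weight function $w(t)\in[0,1]$. Put
\[
k=\dim H+\Lambda^3r^2/\tau^2,\qquad \eta=\frac{\Lambda kp}{\theta N}.
\]
Outside a negligible event, the following holds for all $\bK\in\cK(H,r)$, all nondecreasing $\psi:\R\to[0,1]$, and both choices of $V=\pm y_t\Delta_t(\bK)$:
\[
\E[w\,\psi(V-\tau)]\le(1+\theta)\hE[w\,\psi(V)]+\eta,\qquad
\hE[w\,\psi(V-\tau)]\le(1+\theta)\E[w\,\psi(V)]+\eta .
\]
\end{lemma}
\begin{proof}
Assume \eqref{eq:subsets} for the sampled vectors $a-x$, and also for the vectors $a-z$. Given $\bK$, let $\bA=\bQ_H\bK\bQ_H$. Fewer than $p$ vectors $\zeta$ of each kind have $\zeta^T\bA\zeta>2\Lambda r$, because the sum of this quantity over any $p$ of them is at most $2\Lambda pr$.

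Let $\bA'$ be the average of $\lceil\Lambda^3r^2/\tau^2\rceil$ independent matrices $gg^T$ with $g\sim\mathcal N(0,\bA)$. If $\zeta^T\bA\zeta\le2\Lambda r$, the $\chi^2$ tail bound gives $|\zeta^T(\bA'-\bA)\zeta|\le\tau/4$ with probability $1-2e^{-c\Lambda}$. Put $\bK'=\bK-\bA+\bA'$. By a union bound, \eqref{eq:tail} and Markov's inequality, some outcome of $\bA'$ satisfies
\[
|\Delta_t(\bK')-\Delta_t(\bK)|\le\tau/2
\]
on all but $2p$ triplets of the batch, and on a new triplet with probability at least $1-1/N$.

The matrix $\bK-\bA$ has rank at most $2\dim H$, so $\bK'$ has rank at most $2k$. Consider the sets on which $w$ exceeds a threshold and $y_t\Delta_t(\bK')$ lies in a half-line. Over all matrices of rank at most $2k$, these have VC dimension $O(kp)$ by (F3). Apply (F2) to them and integrate over the levels of $w$ and $\psi$. With $V'=\pm y_t\Delta_t(\bK')$, this compares the true and empirical means of $w\,\psi(V'-\tau/2)$ up to a factor $1+\theta$ and an additive error $\eta/2$. Off the exceptional triplets,
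\[
\psi(V-\tau)\le\psi(V'-\tau/2)\le\psi(V).
\]
The exceptional triplets contribute $O(p/N)\le\eta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subspace}}

Start with $H=\{0\}$, for which $\|\bQ_H\Ks\|_F\le\gamma$. We describe one round. It begins with $\dim H\le\Lambda^2$ and $\|\bQ_H\Ks\|_F\le\varphi$, where $\max\{\Lambda^{57},\gamma/p\}\le\varphi\le\gamma$. It uses $\Lambda^Cp\gamma/\varphi$ triplets and, with probability $1-O(\Lambda^{-2})$, produces $H'$ with $\dim H'\le\Lambda^2$ and $\|\bQ_{H'}\Ks\|_F\le\varphi/2$. At most $\Lambda$ rounds are needed and their costs grow geometrically, so this proves the theorem.

Set
\[
r=\Lambda\varphi,\qquad s=\varphi/\Lambda^2,\qquad J=\Lambda^{27},\qquad \tau=s/J^2,\qquad T=\lceil\Lambda J\gamma/s\rceil+2 .
\]
Then $\tau\ge\Lambda$. Also $\Ks\in\cK(H,r)$, because $\tr(\bQ_H\Ks\bQ_H)\le\sqrt d\,\varphi$.

{\bf Step 1: sorting items into bins.} Let $\oK_0=0$ and $\psi(v)=\min\{1,\max\{v,0\}/s\}$. For $j=0,\dots,J-1$, define
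\[
\omega_j(t)=\exp\bigl(-|\Delta_t(\oK_j)|/s\bigr),\qquad Z_j(a,x)=\frac1T+\E_z\,\omega_j(a,x,z).
\]
Here $\omega_j$ marks the triplets that still look like ties, and $Z_j$ measures how many items are tied with $x$. Let $\widehat Z_j$ be the estimate of $Z_j$ obtained by averaging over $N$ fresh items $z$, and put $w_j=\omega_j/(T\widehat Z_j)\in[0,1]$. On a fresh batch of $N$ triplets, solve
\[
\text{maximize }\ \hE\bigl[w_j\,\psi(y_t\Delta_t(\bK)+\tau)\bigr]\quad\text{over }\bK\in\cK(H,r)\text{ with }y_t\Delta_t(\bK)\ge-\tau\text{ on the batch.}
\]
The objective is concave on the feasible set. Call the solution $\bK_{j+1}$, and put $\oK_{j+1}=\oK_j+\bK_{j+1}$. We choose $N\le\Lambda^CpT$ so that Lemma \ref{lem:uc} holds with $\theta=1$ and $\eta\le1/(TJ^2)$.

Finally, let $\oK=\oK_j$ for a uniformly random $j\in\{0,\dots,J-1\}$. The \emph{$a$-bin} of an item $x$ is $\min\{\lfloor d_{\oK}(a,x)/s\rfloor,T-1\}$.

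\begin{lemma}\label{lem:bins}
Draw $a,x$ independently from $\mu$, and draw $z$ from $\mu$ conditioned on the $a$-bin of $x$. Counting the randomness of Step 1, $\P(|\Delta_t(\Ks)|>s)\le\delta:=\Lambda^{-13}$.
\end{lemma}
\begin{proof}
The level sets of $\omega_j(a,x,\cdot)$ have VC dimension $O(p)$ as $a,x$ vary. By (F2) we may assume that $Z_j/2\le\widehat Z_j\le2Z_j$ everywhere. Since $\P(y_t\Delta_t(\Ks)<-\tau)\le e^{-\Lambda}$, we may also assume that $\Ks$ is feasible in every program. Define the gain
\[
G_j(\bK)=\E\Bigl[\frac{\omega_j}{Z_j}\,\psi(y_t\Delta_t(\bK))\Bigr],\qquad\text{and note that}\qquad\E\,\frac{\omega_j}{Z_j}\le1 .
\]
Two applications of Lemma \ref{lem:uc}, with the optimality of $\bK_{j+1}$ between them, give
\[
\E[w_j\psi(y_t\Delta_t(\Ks))]\le4\,\E[w_j\psi(y_t\Delta_t(\bK_{j+1})+2\tau)]+3\eta .
\]
As $\psi$ is $(1/s)$-Lipschitz, it follows that
\begin{equation}\label{eq:gain}
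G_j(\Ks)\le16\,G_j(\bK_{j+1})+32\tau/s+6T\eta\le16\,G_j(\bK_{j+1})+38/J^2 .
\end{equation}

Next we bound the total gain. Apply Lemma \ref{lem:uc} with weight $1$, $V=-y_t\Delta_t(\bK_i)$ and the indicator of $(\tau,\infty)$. This gives $\P(y_t\Delta_t(\bK_i)<-2\tau)\le\eta$. So, outside a set of labeled triplets of probability $J\eta$, we have $y_t\Delta_t(\bK_i)\ge-2\tau$ for every $i$. For such a triplet,
\[
|\Delta_t(\oK_{j+1})|\ge y_t\Delta_t(\oK_j)+y_t\Delta_t(\bK_{j+1})\ge|\Delta_t(\oK_j)|+s\,\psi(y_t\Delta_t(\bK_{j+1}))-4J\tau ,
\]
and hence $\omega_{j+1}\le\omega_j\bigl(1-\tfrac12\psi(y_t\Delta_t(\bK_{j+1}))+8/J\bigr)$. On the exceptional set we use $\omega_{j+1}/Z_j\le T$. Since $\log v\le v-1$,
\[
\E\log Z_{j+1}-\E\log Z_j\le\E\,\frac{\omega_{j+1}-\omega_j}{Z_j}\le-\frac12G_j(\bK_{j+1})+\frac8J+TJ\eta .
\]
The last term is at most $1/J$, and $1/T\le Z_j\le1+1/T$. Summing over $j$ and using \eqref{eq:gain} gives
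\begin{equation}\label{eq:total}
\sum_{j<J}G_j(\Ks)\le32\log(T+1)+C\le\Lambda/100 .
\end{equation}

It remains to pass from gains to bins. Fix $j$. Since $\tr(\oK_j)\le J\gamma$, the last bin has negligible mass by \eqref{eq:tail}, and the expectations below are restricted to the other bins. Let $M(a,x)$ be the mass of the $a$-bin of $x$. Let $B(a,x)\le M(a,x)$ be the mass of those $z$ in this bin for which $|\Delta_t(\Ks)|>s$. Within a bin $\omega_j\ge1/e$, and a label agrees with the sign of $\Delta_t(\Ks)$ with probability at least $1/2$. Therefore $\E[B/Z_j]\le6\,G_j(\Ks)$.

For fixed $a$, the expectation of $Z_j/M$ is the sum over bins of the average of $Z_j$ on the bin. For fixed $a,z$, the sum over bins of the largest value of $\omega_j(a,\cdot,z)$ on the bin is at most $1+2\sum_{i\ge0}e^{-i}<5$. Therefore $\E[Z_j/M]\le6$. By Cauchy--Schwarz,
\[
\E\,\frac BM\le\E\sqrt{\frac BM}\le\sqrt{\E\frac B{Z_j}\ \E\frac{Z_j}M}\le6\sqrt{G_j(\Ks)} .
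\]
By \eqref{eq:total}, the average of this bound over $j$ is at most $0.6\sqrt{\Lambda/J}=0.6\,\delta$. The negligible events fit in the remaining $0.4\,\delta$.
\end{proof}

{\bf Step 2: from bins to a subspace.} Draw $\Lambda$ independent pairs of anchors. For each pair $(a,a')$, partition the items into at most $T^2$ cells by their $a$-bin and their $a'$-bin, and proceed as follows.
\begin{enumerate}
\item Let $N'=\Lambda^{15}(p+T^2)$. Draw a first batch of $N'+\Lambda^6$ items and a second batch four times as large. Within each cell, pair the $i$th item $x$ of the first batch with the $i$th item $x'$ of the second, and record $\zeta=x-x'$. Record $\zeta=0$ if $x$ has no partner. The first $\Lambda^6$ differences are called \emph{references}.
\item Keep one of the other $N'$ differences $\zeta$ if $\bP_H\zeta=\sum_ic_i\bP_H\zeta_i$ for some coefficients with $\sum_i|c_i|\le\Lambda^2$, where $\zeta_i$ ranges over the references. This is a linear program.
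\item Put $\bW=\frac1{N'}\sum_{\text{kept}}\zeta\zeta^T$. Let $H_{a,a'}$ be spanned by the eigenvectors of $\bW$ with eigenvalue at most $1/2$.
\end{enumerate}
The new subspace $H'$ is the sum of the $\Lambda$ subspaces $H_{a,a'}$. Because $\gamma/\varphi\le p$, the two steps together use at most $\Lambda^Cp\gamma/\varphi$ triplets.

We analyze one pair of anchors, allowing failure probability $O(\Lambda^{-3})$. If the second batch were infinite, the differences would be i.i.d.\ with the law in Lemma \ref{lem:cells}. Call these the ideal differences. Every recorded difference is either ideal or zero. By Chernoff's bound, outside a negligible event, every item in a cell of mass at least $\delta/T^2$ finds a partner. The remaining cells have total mass at most $\delta$. In particular, we may assume that all the references are ideal.

\emph{The dimension is small.} Given $\Lambda^6+1$ vectors in $H$, choose among them a basis of their span of largest volume. By Cramer's rule, each other vector is a combination of at most $\Lambda^2$ basis vectors with coefficients in $[-1,1]$. By exchangeability, an ideal difference is therefore rejected with probability at most $\Lambda^{-4}$. By Markov's inequality, we may assume that at most $N'/(10\Lambda)$ differences are rejected or have no partner.

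By (F1), the empirical second moment matrix of the $N'$ ideal differences is within $1/10$ of its mean. By \eqref{eq:subsets}, the lost differences change it by at most $1/5$. Lemma \ref{lem:cells} now gives $v^T\bW v\ge0.7\|v\|^2$ on a subspace of codimension at most $8\kappa^2\log T\le\Lambda$. Hence $\dim H_{a,a'}\le\Lambda$, and $\dim H'\le\Lambda^2$.

\emph{The error is halved.} Let $v=\Ks(a-a')$. By Lemma \ref{lem:bins} and averaging, we can assign a number to each $a$-bin so that $d_{\Ks}(a,x)$ is within $s$ of the number for its bin, except with probability $\delta$. Apply this to both anchors and both items of an ideal difference. By \eqref{eq:two},
\[
\P(|\langle v,\zeta\rangle|>2s)\le4\delta .
\]
We may therefore assume that $|\langle v,\zeta\rangle|\le2s$ for every reference, and for all but a $\Lambda^{-10}$ fraction of the other differences.

Two uses of \eqref{eq:tail} show that, outside a negligible event, $\|\bQ_Hv\|^2\le\Lambda\varphi^2$ and $|\langle v,\bQ_H\zeta\rangle|\le\Lambda\varphi$ for every difference. Each reference then has $|\langle v,\bP_H\zeta_i\rangle|\le2s+\Lambda\varphi$. So every kept difference satisfies
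\[
|\langle v,\zeta\rangle|\le\Lambda^2(2s+\Lambda\varphi)+\Lambda\varphi\le2\Lambda^3\varphi .
\]
It follows that
\[
\|\bQ_{H'}v\|^2\le2\,v^T\bW v\le2\bigl(4s^2+4\Lambda^{-4}\varphi^2\bigr)=16\Lambda^{-4}\varphi^2 .
\]
Finally, apply (F1) in the range of $\Ks$, which has dimension at most $d$. On that range, the sum of $(a-a')(a-a')^T$ over the $\Lambda$ pairs dominates the identity. Hence
\[
\|\bQ_{H'}\Ks\|_F^2\le\sum_{(a,a')}\|\bQ_{H'}\Ks(a-a')\|^2\le16\Lambda^{-3}\varphi^2\le\varphi^2/4 .
\]
The total failure probability of the round is $O(\Lambda^{-2})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}

If $\gamma\le p^{3/2}$, apply Theorem \ref{thm:subspace} with $\varphi=\Lambda^{57}\gamma^{1/3}$ and put $r=\Lambda\varphi$. This uses at most $\Lambda^C\gamma^{2/3}p$ triplets. If $\gamma>p^{3/2}$, put $H=\R^p$ and $r=1$. In both cases, with probability at least $0.95$,
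\[
\Ks\in\cK(H,r)\qquad\text{and}\qquad\dim H+r^2\le\Lambda^C\min\{\gamma^{2/3},p\}.
\]

Let $\ell(v)=\log(1+e^{-v})$. On a fresh batch, let $\hK$ minimize $\hE\,\ell(y_t\Delta_t(\bK))$ over those $\bK\in\cK(H,r)$ with $y_t\Delta_t(\bK)\ge-\Lambda$ throughout the batch. Outside a negligible event, $\Ks$ is feasible. Choose the batch size so that Lemma \ref{lem:uc} holds with $\theta=\tau=\varepsilon^2/20$ and $\eta\le\varepsilon^2/(60\Lambda)$. This is within the stated budget.

The function $\bar\ell(v)=\ell(\max\{v,-\Lambda\})$ is nonincreasing, $1$-Lipschitz and bounded by $2\Lambda$. For feasible matrices it agrees with $\ell$ on the batch. Apply the lemma to $\bar\ell/(2\Lambda)$, once for $\hK$ and once for $\Ks$. Using $\E\,\ell(y_t\Delta_t(\Ks))\le\log2$, we obtain
\[
\E\,\bar\ell(y_t\Delta_t(\hK))-\E\,\ell(y_t\Delta_t(\Ks))\le3\tau+3\theta+6\Lambda\eta\le0.4\,\varepsilon^2 .
\]
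Let $\widetilde\Delta_t$ be $\Delta_t(\hK)$ clipped to $[-\Lambda,\Lambda]$. Then $\ell(y_t\widetilde\Delta_t)\le\bar\ell(y_t\Delta_t(\hK))+e^{-\Lambda}$. Excess logistic loss is a KL divergence, so
\[
\E\,KL\bigl(f(\Delta_t(\Ks))\,\|\,f(\widetilde\Delta_t)\bigr)\le\varepsilon^2/2 .
\]
Clipping preserves signs. By Pinsker's inequality,
\[
R(\hK)-R(\Ks)\le2\,\E\bigl|f(\Delta_t(\Ks))-f(\widetilde\Delta_t)\bigr|\le\varepsilon .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\rho=\gamma^{1/3}\ge2$. With probability $1/2$ an item is the origin. Otherwise it is a \emph{ring item} $(2\pi,\sqrt2\,g)\in\R^2\times\R^{p-2}$. Here $\pi$ is uniform on the unit circle, $g$ is standard Gaussian on $u^\perp$, and
\[
h:=\langle u,g\rangle=\pm\sqrt{1+\xi/\rho},
\]
with a uniform sign and $\xi$ uniform on $[-1,1]$. All these choices are independent. This distribution is centered, isotropic and $O(1)$-sub-Gaussian. Let
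\[
\Ks=\tfrac\gamma4\bI_2\oplus\tfrac\rho2uu^T,
\]
which has rank three and trace at most $\gamma$. Setting $\pi=0$ and $h=0$ at the origin, we have
\[
d_{\Ks}(a,x)=\gamma\|\pi_a-\pi_x\|^2+\rho(h_a-h_x)^2 .
\]
So $\Delta_t(\Ks)$ is the sum of a \emph{visible part} $\Delta_t^\circ$, which depends only on the $\pi$'s, and a hidden part of size at most $6\rho$.

Suppose that the anchor and at least one other item are ring items. With exactly one other, $\Delta_t^\circ/\gamma$ has the law of $\pm(1-2\cos\beta)$. With two, it has the law of $4\sin\beta\sin\beta'$. Here $\beta,\beta'$ are independent uniform angles. In both cases
\begin{equation}\label{eq:smallball}
\P(|\Delta_t^\circ|\le b\gamma)\le Cb\log(2+1/b)\qquad\text{for all }b>0 .
\end{equation}

Let $o$ consist of the three $\pi$'s and the label. Its law does not depend on $u$. Define $P_0$ by keeping this law and making the vectors $g$ of the ring items independent standard Gaussians, independent of $o$. Let $L_u=dP_u/dP_0$.

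\begin{lemma}\label{lem:corr}
There are numbers $0\le b_k\le10(k+1)^2$ such that
\[
\E_{P_0}[L_uL_v]=1+\sum_{k\ge2\text{ even}}b_k\langle u,v\rangle^k,\qquad b_2\le C\gamma^{-2/3}\log\gamma .
\]
Moreover $\E_{P_0}L_u^2\le C\gamma$.
\end{lemma}
\begin{proof}
Given $o$, the ratio $L_u$ is the conditional density of the (at most three) values $h$ with respect to the standard Gaussian law. Before the label is seen, each $h$ has density at most $C\rho$ relative to that law. Hence $L_u\le(C\rho)^3/\P(y_t\mid\pi_a,\pi_x,\pi_z)$, which gives $\E_{P_0}L_u^2=\E_{P_u}L_u\le2(C\rho)^3$.

Expand the conditional density in the orthonormal Hermite polynomials $\mathrm{He}_\nu$. This gives $\E_{P_0}[L_uL_v]=\sum_kb_k\langle u,v\rangle^k$, where
\[
b_k=\E_o\sum_{|\nu|=k}\bigl(\E_{P_u}[\mathrm{He}_\nu(h)\mid o]\bigr)^2 .
\]
Negating all the $h$'s does not change the law of the label, so the odd terms vanish. There are at most $(k+1)^2$ indices of degree $k$. The bound on $b_k$ follows from $h^2\le3/2$ and the classical univariate inequality $|\mathrm{He}_i(h)|\le e^{h^2/4}$.

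The polynomials of degree two are $(h_i^2-1)/\sqrt2$ and $h_ih_j$. The first kind contributes $O(\rho^{-2})$, because $|h^2-1|\le1/\rho$. For the second kind, suppose first that the anchor is the origin. The label then depends on the $h$'s only through their squares, so $\E[h_ih_j\mid o]=0$.

Now suppose that the anchor and another item are ring items. Given the $\pi$'s, let $q$ be the probability of the less likely label. The product $h_ih_j$ is bounded and has mean zero given the $\pi$'s. Its conditional mean is therefore $O(1)$ given the less likely label and $O(q)$ given the other, so it contributes $O(q)$. If $|\Delta_t^\circ|>7\rho$, then $q\le e^{-\rho}$. By \eqref{eq:smallball},
\[
b_2\le C\Bigl(\rho^{-2}+e^{-\rho}+\frac\rho\gamma\log\gamma\Bigr)\le C\gamma^{-2/3}\log\gamma .\qedhere
\]
\end{proof}

Let $\chi=\sum_{k\ge2\text{ even}}b_k(2D/p)^{k/2}$. By the lemma,
\[
\chi\le C\left(\frac{D\log\gamma}{\gamma^{2/3}p}+\frac{D^2}{p^2}\right).
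\]
Choosing $c$ small in the theorem makes $m\chi\le10^{-6}$.

Let $\mathcal E$ be the event that the anchor is the origin and the other two items are ring items. It has probability $1/8$, and on it $\Delta_t(\Ks)=\xi_x-\xi_z$. Under $P_0$ the label on $\mathcal E$ is a fair coin independent of the features. So for every predictor, the event ``$\mathcal E$ occurs and the prediction is correct'' has probability exactly $1/16$. Under $P_u$, the metric $\Ks$ gives this event probability
\[
\frac1{16}+\frac1{16}\E\tanh\frac{|\xi_x-\xi_z|}2\ \ge\ \frac1{16}+\frac{\tanh1}{48}\ >\ \frac1{16}+0.015 .
\]
No predictor does better than $\Ks$ off $\mathcal E$. Hence a predictor with excess risk at most $1/100$ satisfies
\begin{equation}\label{eq:validate}
P_u(\mathcal E\text{ occurs and the prediction is correct})>\frac1{16}+0.005 .
\end{equation}

{\bf Part (a).} We give the algorithm the more accurate oracle VSTAT$(m')$, where $m'=10^5m$. Then $\chi\le1/(4m')$. Random selection gives a set $U$ of $e^{cD}$ unit vectors with $\langle u,v\rangle^2\le2D/p$ for all distinct $u,v\in U$. Answer each query $F$ with its mean $q_0$ under $P_0$. Let $q_u$ be its mean under $P_u$, and let $U_F\subseteq U$ be the set of $u$ for which the answer is invalid. For $u\in U_F$,
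\[
\mathrm{Var}_{P_0}F\le q_0(1-q_0)\le q_u(1-q_u)+|q_u-q_0|\le2m'(q_u-q_0)^2 .
\]
With suitable signs,
\[
\sum_{u\in U_F}|q_u-q_0|=\E_{P_0}\Bigl[(F-q_0)\sum_{u\in U_F}\pm(L_u-1)\Bigr].
\]
Cauchy--Schwarz and Lemma \ref{lem:corr} now give $|U_F|^2/(2m')\le C\gamma|U_F|+\chi|U_F|^2$. Hence $|U_F|\le C\gamma m$.

Append one last query, the indicator of the event in \eqref{eq:validate} for the returned predictor. Under the stated bound on the number of queries, all the answers are valid for at least half of $U$, whatever the coins of the algorithm. For those $u$, the probability in \eqref{eq:validate} is at most $1/16+(m')^{-1/2}<1/16+0.005$, so the excess risk exceeds $1/100$. Averaging over the coins gives a single $u$ as claimed.

{\bf Part (b).} A learner distinguishes $P_u$ from $P_0$ by estimating the probability in \eqref{eq:validate} on $O(1)$ new triplets.

For the second claim, allow $F$ to be any polynomial of degree at most $D$ in the vectors $g$, with coefficients depending arbitrarily on the $o$'s. Project the likelihood ratio of $m$ triplets, averaged over $u$, onto this space. By the Hermite expansion in Lemma \ref{lem:corr}, the squared norm of the projection is
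\[
\E_{u,v}\Bigl[\Bigl(1+\sum_{k\ge2\text{ even}}b_k\langle u,v\rangle^k\Bigr)^m\Bigr]_{\le D},
\]
where $u,v$ are independent and the subscript retains the powers of $\langle u,v\rangle$ up to $D$. For even $k\le D$ we have $\E\langle u,v\rangle^k\le(2D/p)^{k/2}$. All coefficients are nonnegative, so the squared norm is at most $(1+\chi)^m\le1.01$. Subtracting the constant term and applying Cauchy--Schwarz proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:reduction}}

We are given $g_1,\dots,g_n\in\R^{p-2}$, drawn from one of the two laws in Conjecture \ref{conj:pv}. For large $p$ we have $n\le(p-2)^{2-\alpha/3}$, so the conjecture applies. Draw independent uniform signs $\xi_i$ and independent uniform points $\pi_i$ on the unit circle. Let item $i$ be the origin with probability $1/2$, and otherwise the ring item
\[
\bigl(2\pi_i,\ \sqrt{2(1+\xi_i/p)}\;g_i\bigr).
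\]
Give these items to the learner. Answer a query $t=(i,j,k)$ with anchor $i$ as follows.
\begin{itemize}
\item If $j$ and $k$ are both at the origin, toss a fair coin.
\item If $i$ is at the origin and $j,k$ are ring items, answer $1$ with probability $f(\xi_j-\xi_k)$.
\item Otherwise, answer with the sign of the visible part $\Delta_t^\circ$, defined as in the previous proof.
\end{itemize}
When the learner stops, draw a uniformly random triplet $(i,j,k)$ and let $\hat y$ be the prediction on it. If $i$ is at the origin and $j,k$ are ring items, put $Y=\hat y(\xi_j-\xi_k)/2$. Otherwise put $Y=0$. Accept with probability $(1+Y)/2$.

\emph{The planted case.} The items are i.i.d.\ from a centered, isotropic, $O(1)$-sub-Gaussian distribution. Take $\Ks=\frac\gamma4\bI_2\oplus\frac p2uu^T$. With probability $1-o(1)$, every $i$ has $\langle u,g_i\rangle^2=1+O(p^{-2}\log p)$. The hidden part of every $\Delta_t(\Ks)$ is then at most $5p$ in size. By \eqref{eq:smallball} and a union bound over at most $n^3\le p^6$ triplets, with probability $1-o(1)$ every triplet of the third kind has $|\Delta_t^\circ|>10p$.

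On these events, compare the simulated answers with those generated by $\Ks$. Answers of the first kind have exactly the right law. For the second kind, $\Delta_t(\Ks)=\xi_j-\xi_k+O(p^{-1}\log p)$, so each answer costs $O(p^{-2}\log^2p)$ in KL divergence. Each answer of the third kind costs at most $e^{-5p}$. By the chain rule, the transcript of $p^{2-\alpha}$ adaptive queries is within $o(1)$ of a real one in total variation.

The learner therefore has excess risk at most $1/100$ with probability $0.9-o(1)$. With probability $1-o(1)$, a fraction $1/16+o(1)$ of the triplets have $Y\ne0$. On each of them, $Y=-1$ means that the prediction has the wrong sign, which costs $\tanh(1)-o(1)>3/4$ in excess risk. Hence
\[
\E Y\ge0.9\Bigl(\frac1{16}-\frac83\cdot\frac1{100}\Bigr)-0.1\cdot\frac1{16}-o(1)>0.02 .
\]

\emph{The null case.} The test triplet is independent of the run, so with probability $1-O(p^{-\alpha/2})$ no query involves $j$ or $k$. Fix the test triplet in advance, and remove the factors $\sqrt{1+\xi/p}$ from items $j$ and $k$. The law $\mathcal N(0,(1\pm1/p)\bI_{p-2})$ has KL divergence $O(1/p)$ from the standard Gaussian, so this changes the experiment by $o(1)$ in total variation. In the modified experiment, the learner's view is independent of $\xi_j$ and $\xi_k$ until it queries one of those items. Hence $\E Y=o(1)$.

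The two acceptance probabilities differ by at least $0.01-o(1)$, contradicting Conjecture \ref{conj:pv}. \hfill$\square$

\end{document}
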